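# Inflation or Negative Ridge: An Exact Comparison of Two Ways to Anti-Regularize the Minimum Norm Interpolator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freeman (2025) showed that multiplying the minimum $\ell_2$ norm interpolator by a constant $c>1$ can lower its generalization error. In experiments this sometimes beat ridge regression with a negative penalty and sometimes did not. We ask what the success of inflation on a problem implies about ridge on the same problem. For Gaussian designs with essentially arbitrary covariance, signal and noise level, we find the exact set of pairs of errors that the two tuned methods can have. Without noise, ridge loses at most a factor of $4$. With noise, its error can be of the order of the square root of the error of inflation, but no larger. An optimal inflation constant above $4/3$ forces the best penalty to be negative, provided the inflated estimator is non-trivial. All of these bounds are sharp, and none has a converse. The proof shows that a single spike above a flat tail is the worst case for ridge among all spectra.

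## 1 Introduction

We compare two ways of undoing the implicit regularization of the minimum norm interpolator $\theta_{MN}$. The data are $n$ independent samples in dimension $d>n+1$:

$$x_i\sim N(0,\Sigma),\qquad y_i=x_i^T\beta+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid x_i]=0,\qquad \mathbb E[\varepsilon_i^2\mid x_i]=\sigma^2 .$$

All of $d,\Sigma,\beta,\sigma$ may vary with $n$. The generalization error is $G(\theta)=\mathbb E\|\Sigma^{1/2}(\theta-\beta)\|^2$. We normalize $\beta^T\Sigma\beta=1$, so that $G(0)=1$.

A long tail of small eigenvalues acts on $\theta_{MN}$ like a ridge penalty, which may be too strong. One remedy is a negative explicit penalty (Kobak et al., 2020). Another is to use $c\,\theta_{MN}$ with $c>1$. When the latter helps, Freeman (2025) says that the problem has the *Inflation Property*.

Let $G_{\rm infl}$ and $G_{\rm ridge}$ be the errors of the two optimally tuned methods. Our question is:

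> Suppose we know how well inflation works on a problem, but nothing about its spectrum or its signal. What can we conclude about ridge regression?

The answer is a single inequality,

$$G_{\rm ridge}\le(1+o(1))\,\Psi_\sigma(G_{\rm infl}),$$

for an explicit function $\Psi_\sigma$. Every pair of limiting errors that it allows does occur. Two observations explain why the comparison runs in one direction only.

- Suppose $\theta_{MN}$ recovers a fraction $p$ of the signal in some eigendirection. Inflation multiplies $p$ by a constant. Lowering the penalty multiplies the *odds* $p/(1-p)$ by a constant, at a similar cost in variance. So ridge can imitate inflation, with a loss because it never reaches $p=1$.
- The same saturation lets ridge bring directions with very different values of $p$ close to one simultaneously. A single multiplier cannot do this.

Our main results are as follows.

- We determine the joint range of $(G_{\rm infl},G_{\rm ridge})$ at every noise level (Theorem 2.6).
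- Up to factors $1+o(1)$, we have $G_{\rm ridge}\le4G_{\rm infl}$ without noise and $G_{\rm ridge}\le4G_{\rm infl}+2\sqrt{G_{\rm infl}}$ in general. Inflation can converge at rate $1/n$ while ridge converges at rate $1/\sqrt n$ (Section 2.3).
- The Inflation Property does not by itself make a negative penalty useful. An optimal constant above $4/3$ does, and $4/3$ cannot be lowered (Theorem 2.10).
- The same comparison holds when inflation is combined with data splitting or with a ridge penalty (Proposition 2.11).

### 1.1 Related Literature

The closest work is Freeman (2025), which proves that inflation can give a constant factor improvement. It compares inflation with negative ridge empirically, and notes that its tools do not extend to negative penalties. The spiked model used in its simulations turns out to be of the form most favorable to inflation.

Conditions under which the best penalty is negative were given by Kobak et al. (2020), Wu and Xu (2020), Richards et al. (2021), Tsigler and Bartlett (2023) and Patil et al. (2024). Zhao (2026) shows in head–tail models that negative ridge pays in variance for correcting the head. That paper also shows that early-stopped gradient descent with a negative shift can improve on both negative ridge and uniform rescaling. Ranade and Sahai (2026) study predictors that overshoot the labels in a stylized model. Our examples use the same mechanisms, so the existence of separations is not our main claim. What is new is a bound valid for all spectra, together with the fact that spiked examples attain it.

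In the proportional regime, optimal spectral filters are studied by Lecoiu et al. (2026) and Lu et al. (2026). Stark et al. (2026) characterize when ridge is exactly optimal among them. Comparisons that hold problem by problem appear in Dhillon et al. (2013), Ali et al. (2019), Wu et al. (2025) and Kim et al. (2026). Those comparisons concern estimators that shrink.

The formula we use for the risk of ridge is known. See Hastie et al. (2022), Cheng and Montanari (2024), and Cheng (2026), whose dimension-free treatment includes negative penalties. We need it in expectation, with relative error, and with separate control of the variance, so we give a short proof of that version. Sign symmetry and the deletion of columns are used as in Bartlett et al. (2020) and Freeman (2025). The reduction of a measure to two atoms is a classical moment argument (Karlin and Studden, 1966).

## 2 Results

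We first fix notation and state the exact comparison. We then derive its sharp constants, study the sign of the best penalty, and treat data splitting.

### 2.1 Definitions and Notation

Let $X\in\mathbb R^{n\times d}$ be the design, $Y$ the vector of labels, and $K=XX^T/n$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d>0$. We write $a_n\sim b_n$ when $a_n/b_n\to1$.

**Definition 2.1 (Ridge).** For $\tau\in\mathbb R$, let $\theta_\tau=\frac1nX^T(K+\tau I)^{-1}Y$, so that $\theta_0=\theta_{MN}$. If $\tau<0$ and $\lambda_{\min}(K)+\tau<\lambda_d/n$, we set $\theta_\tau=0$ instead. We call this the *safeguard*.

The safeguard enforces the usual requirement $K+\tau I\succ0$ and makes $G(\theta_\tau)$ finite. For the penalties in our upper bounds, it is triggered with exponentially small probability.

**Definition 2.2 (Tuned Errors).** Let

$$c_{opt}=\arg\min_cG(c\,\theta_{MN}),\qquad G_{\rm infl}=G(c_{opt}\theta_{MN}),\qquad G_{\rm ridge}=\inf_{\tau\in\mathbb R}G(\theta_\tau).$$

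The Inflation Property is the condition $c_{opt}>1$. Both tuning parameters are deterministic and may depend on the problem.

**Definition 2.3 (Effective Penalty).** For $\kappa>0$, let

$$p_i(\kappa)=\frac{\lambda_i}{\lambda_i+\kappa},\qquad u_i=1-p_i,\qquad \gamma(\kappa)=\frac1n\sum_ip_i^2,\qquad \tau(\kappa)=\kappa\Big(1-\frac1n\sum_ip_i\Big).$$

Let $\kappa_0$ solve $\tau(\kappa_0)=0$. A sequence $\kappa=\kappa_n$ is *regular* if $\limsup\gamma(\kappa)<1$.

The following assumption is in force throughout.

**Assumption 2.4.** $\log(d\lambda_1/\lambda_d)=o(n)$.

Its only role is to let us discard exponentially unlikely events. We do not need the condition $\lambda_1\le\operatorname{tr}(\Sigma)/(8n)$ of Freeman (2025). That condition implies $\gamma(\kappa_0)\le1/8$, because $n=\sum_ip_i(\kappa_0)\ge\operatorname{tr}(\Sigma)/(\lambda_1+\kappa_0)$ gives

$$\gamma(\kappa_0)\le p_1(\kappa_0)\le n\lambda_1/\operatorname{tr}(\Sigma).\tag{2.1}$$

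### 2.2 The Joint Range of the Two Errors

**Definition 2.5.** Put $v=1+\sigma^2$. For $0<a\le1$, $\eta\ge0$ and $0<g<1$, let

$$\psi(a,\eta)=\inf_{w\ge0,\ \eta w^2<1}\frac{v-a+a(1+w)^{-2}}{1-\eta w^2}-\sigma^2,$$

$$\Psi_\sigma(g)=\sup\Big\{\psi(a,\eta):\ 1-\frac{a^2}{a+v\eta}=g\Big\}.$$

These quantities describe one family of problems. A fraction $a$ of the signal lies on a single eigenvalue equal to $1$. Beneath it is a very long flat tail with $\sum_{i>1}\lambda_i^2=\eta n$. Tuned inflation then has limiting error $1-a^2/(a+v\eta)$, and tuned ridge has limiting error $\psi(a,\eta)$. Taking $\eta=0$ shows that $\Psi_\sigma(g)\ge g$.

**Theorem 2.6 (Exact Comparison).**

1. If the Inflation Property holds, then
$$G_{\rm ridge}\le\inf_{\tau\le0}G(\theta_\tau)\le(1+o(1))\,\Psi_\sigma(G_{\rm infl}).$$
2. Fix $\sigma\ge0$ and $g\in(0,1)$. A sequence of problems with the Inflation Property and $(G_{\rm infl},G_{\rm ridge})\to(g,r)$ exists if and only if $0\le r\le\Psi_\sigma(g)$. It can be chosen with $\lambda_1\le\operatorname{tr}(\Sigma)/(8n)$.

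The error in part 1 is relative, so the theorem also compares rates of convergence.

### 2.3 A Factor of Four and a Square Root Law

Define

$$\rho_*=\inf_{\mu\ge0}\ (1+\mu)\sup_{w\ge0}\big[1-(1+w)^{-2}-\mu w^2\big].$$

Numerically, $\rho_*\approx0.649$.

**Proposition 2.7.** Let $g'=g/(1+\sigma^2)$. Then

$$\Psi_\sigma(g)\le2g'+2\sqrt{g'(g'+\sigma^2)},\qquad 1-\Psi_\sigma(g)\ge\rho_*(1-g).$$

For each $\sigma$, the two sides of the first inequality have ratio tending to one as $g\to0$. The same holds for the second as $g\to1$.

Under the Inflation Property, it follows that

$$G_{\rm ridge}+\sigma^2\le(4+o(1))\,(G_{\rm infl}+\sigma^2),$$

$$G_{\rm ridge}\le(1+o(1))\big(4G_{\rm infl}+2\sqrt{G_{\rm infl}}\big),$$

$$1-G_{\rm ridge}\ge\rho_*(1-G_{\rm infl})-o(1).$$

By Theorem 2.6(2), the constant $4$ in the first line, $2$ in the second and $\rho_*$ in the third are best possible. In particular, ridge is consistent whenever inflation is. The loss in rate can really occur.

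**Proposition 2.8.** Fix $\sigma>0$. Let $d=n^3$, $\Sigma=\operatorname{diag}(1,n^{-3/2}I_{d-1})$ and $\beta=e_1$. Then $c_{opt}\to\infty$, $G_{\rm infl}=O(1/n)$ and $G_{\rm ridge}\sim2\sigma/\sqrt n$.

The factor of four does not require the penalty to be tuned to the signal.

**Proposition 2.9 (One Penalty for All Signals).** Suppose $\gamma(\kappa_0)\le1/2$, and let $\kappa^\circ$ solve $\gamma(\kappa^\circ)=1/2$. For every sequence $(\beta,\sigma)$,

$$G(\theta_{\tau(\kappa^\circ)})\le(1+o(1))\,(4G_{\rm infl}+\sigma^2).$$

### 2.4 Reading the Sign of the Best Penalty from $c_{opt}$

Both $c_{opt}>1$ and a negative optimal penalty are taken as evidence that $\theta_{MN}$ is over-regularized. They can disagree, but only when $c_{opt}$ is small.

**Theorem 2.10 (The Threshold $4/3$).**

1. If $c_{opt}\ge4/3$, then $\inf_{\tau\ge0}G(\theta_\tau)\sim G(\theta_{MN})$, while
$$\inf_{\tau\le0}G(\theta_\tau)\le G(\theta_{MN})-\frac13\Big(\frac34-\frac1{c_{opt}}\Big)^2(1-G_{\rm infl})+o(1).$$
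2. For each $c\in(1,4/3)$ there is a sequence with $c_{opt}\to c$ on which negative penalties improve on $\theta_{MN}$ by at most $o(1)$, while a positive penalty improves on it by a constant.
3. There is a sequence with $\inf_{\tau<0}G(\theta_\tau)\to0$, although $c_{opt}\to0$ and $G_{\rm infl}\to1$.

Thus, if $\liminf c_{opt}>4/3$ and $\limsup G_{\rm infl}<1$, every asymptotically optimal penalty is eventually negative.

### 2.5 Data Splitting and Inflated Ridge

Freeman (2025) also inflates a sum of interpolators fitted on disjoint blocks. This does not improve the best case for inflation. Neither does inflating a ridge estimator.

**Proposition 2.11.** Let $\hat\theta$ be one of the following:

1. the average of the minimum norm interpolators of $N$ disjoint blocks of size $m$, where $Nm\le n$, $\lambda_1\le\operatorname{tr}(\Sigma)/(2m)$ and $\log(d\lambda_1/\lambda_d)=o(m)$;
2. the ridge estimator $\theta_{\tau(\kappa)}$ for a regular $\kappa$.

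If $c\mapsto G(c\hat\theta)$ is minimized at some $c\ge1$, then $G_{\rm ridge}\le(1+o(1))\,\Psi_\sigma\big(\min_cG(c\hat\theta)\big)$.

## 3 Proof Sketch

This section is informal. Let $\nu$ be the distribution of $p_i(\kappa_0)$ when the direction $i$ is drawn in proportion to its share of the signal. Write $\gamma=\gamma(\kappa_0)$ and

$$D_t=\sigma^2+\int\Big(\frac{1-p}{1-p+tp}\Big)^2d\nu(p).\tag{3.1}$$

The two methods satisfy

$$G(c\,\theta_{MN})\gtrsim\int(1-cp)^2d\nu+c^2\frac{\gamma D_1}{1-\gamma},\qquad G(\theta_{\tau(\kappa_0/t)})\lesssim\frac{D_t}{1-t^2\gamma}-\sigma^2\quad(t\ge1).$$

The first expression depends on $\nu$ only through two moments. The integrand in (3.1) has a nonpositive third derivative. So, with these moments fixed, ridge does worst when $\nu$ has one atom at zero and one elsewhere. That is the spiked problem of Definition 2.5.

This argument covers only $t\ge1$, and the spiked problem might prefer $t<1$. In that range its ridge error is at least the error of a *deflated* interpolator in the original problem. The Inflation Property says that deflation does not help, which closes the gap.

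The threshold $4/3$ comes from the identity $p(1-p)^2+p^2=\frac34p+p(p-\frac12)^2$.

## 4 Proofs

### 4.1 Results from Linear Algebra

We may take $\Sigma$ diagonal. Write $X=Z\Sigma^{1/2}$, where $Z$ has independent columns $z_i\sim N(0,I_n)$, and put $b=\Sigma^{1/2}\beta$, a unit vector. For a set $S$ of indices, let $K_S=\frac1n\sum_{j\notin S}\lambda_jz_jz_j^T$.

Let $A\succ0$, $B=A+\lambda zz^T/n$ with $\lambda>0$, and $Q=z^TA^{-1}z/n$. The Sherman–Morrison formula gives

$$B^{-1}z=\frac{A^{-1}z}{1+\lambda Q},\qquad \operatorname{tr}A^{-1}-\operatorname{tr}B^{-1}\le\|A^{-1}\|\frac{\lambda Q}{1+\lambda Q}.\tag{4.1}$$

If $F$ is monotone with values in $[0,C]$ and the symmetric matrices $A,B$ differ by rank at most two, interlacing gives

$$|\operatorname{tr}F(A)-\operatorname{tr}F(B)|\le2C.\tag{4.2}$$

Definition 2.3 gives directly

$$\tau'(\kappa)=1-\gamma(\kappa),\qquad u_i(\kappa/t)=\frac{u_i}{u_i+tp_i},\qquad \frac{\gamma(\kappa/t)}{\gamma(\kappa)}\text{ lies between }1\text{ and }t^2.\tag{4.3}$$

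### 4.2 Results from Probability Theory

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(n)}$. A statement containing $o(1)$ holds w.o.p. if it does so for each fixed tolerance. Assumption 2.4 permits union bounds over pairs of indices.

We use three standard results.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). If $h$ is standard Gaussian, $\|B\|=O(1)$ and $\|B\|_F^2=O(n)$, then $h^TBh=\operatorname{tr}B+o(n)$ w.o.p.
- **Bounded differences** (Boucheron et al., 2013). Suppose a function of $n$ independent variables changes by $O(1/n)$ when one of them is replaced. Then its variance is $O(1/n)$, and it is within $o(1)$ of its mean w.o.p.
- **Gaussian min–max theorem** (Gordon, 1985; Thrampoulidis et al., 2015). Let $\alpha\in\mathbb R^n$ and $\zeta\in\mathbb R^d$ range over compact sets, let $\phi$ be continuous, and let $h,h'$ be independent standard Gaussian vectors. For every $s$,
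$$\mathbb P\Big(\min_\alpha\max_\zeta\,[\alpha^TZ\zeta+\phi(\alpha,\zeta)]<s\Big)\le2\,\mathbb P\Big(\min_\alpha\max_\zeta\,[\|\alpha\|h^T\zeta+\|\zeta\|h'^T\alpha+\phi(\alpha,\zeta)]\le s\Big).$$

### 4.3 Preparatory Results

In the next two results $\kappa$ is regular, say $\gamma\le1-\delta$, and $p_i,u_i,\gamma,\tau$ are evaluated at $\kappa$. Rescaling the covariates, we take $\kappa=1$.

**Lemma 4.1.** There is a constant $\omega>0$ such that, w.o.p., $K_S+\tau I\succeq\omega I$ for all $|S|\le2$. Put $R_S=F(K_S)$, where $F(s)=1/\max(s+\tau,\omega)$. Then w.o.p., uniformly over $|S|\le2$ and $i\in S$,

$$\tfrac1n\operatorname{tr}R_S\sim\tfrac1nz_i^TR_Sz_i\sim1,\qquad \tfrac1n\operatorname{tr}R_S^2\sim\tfrac1n\|R_Sz_i\|^2\sim\frac1{1-\gamma}.$$

*Proof.* Write $m_S=\frac1n\operatorname{tr}R_S$, $m=m_\emptyset$ and $Q_i=z_i^TR_iz_i/n$.

*Step 1: the spectral bound, and an upper bound on $m$.* Fix a small $\xi>0$ and let $k=1-\xi$. By (4.3), $\gamma(k)\le1-\delta/2$ and $\tau-\tau(k)\ge\delta\xi/2$. Let $z\sim N(0,I_n)$ be independent of $Z$. Then

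$$\lambda_{\min}(nK-kzz^T)=\min_{\|\alpha\|=1}\max_\zeta\big[2\alpha^TZ\zeta-\zeta^T\Sigma^{-1}\zeta-k(z^T\alpha)^2\big].$$

Apply the min–max theorem conditionally on $z$, with $\zeta$ restricted to a ball whose radius is then sent to infinity. In the auxiliary problem, use $2\|\zeta\|h'^T\alpha\ge-\|\zeta\|^2/k-k(h'^T\alpha)^2$ and choose $\zeta=kPh$, where $P=\Sigma(\Sigma+kI)^{-1}$. Its value is then at least

$$k\big(h^TPh-\|h'h'^T+zz^T\|\big).$$

Since $\|P\|\le1$ and $\|P\|_F^2\le n$, this equals $k(\operatorname{tr}P-n)+o(n)=-n\tau(k)+o(n)$ w.o.p. Deleting two columns changes $\operatorname{tr}P$ by at most $2$. Hence w.o.p., for all $|S|\le2$,

$$K_S+\tau I\succeq\tfrac{\delta\xi}4I+(1-\xi)\,zz^T/n.$$

One fixed value of $\xi$ provides $\omega$. For arbitrary small $\xi$ we get $z^TR_\emptyset z/n\le1/(1-\xi)$. By Hanson–Wright, $m\le1+o(1)$ w.o.p.

*Step 2: a lower bound on $m$.* On the event of the spectral bound, (4.1) and concavity give

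$$1=\tfrac1n\operatorname{tr}[(K+\tau I)R_\emptyset]=\tau m+\frac1n\sum_i\frac{\lambda_iQ_i}{1+\lambda_iQ_i}\le\tau m+\frac1n\sum_i\big[p_i+p_iu_i(Q_i-1)\big].$$

Also $m_i-m\le p_i(1+Q_i)/(\omega n)$ by (4.1). Using $\tau=1-\frac1n\sum p_i$ and $\tau+\frac1n\sum p_iu_i=1-\gamma$, we obtain

$$0\le(1-\gamma)(m-1)+\frac1n\sum_ip_iu_i(Q_i-m_i)+\frac1{\omega n^2}\sum_ip_i^2(1+Q_i).$$

The right side has $L^2$ norm $O(d)=e^{o(n)}$ and is nonnegative w.o.p., so its mean is at least $-o(1)$. The middle term has mean zero and the last has mean $O(1/n)$. Thus $\mathbb Em\ge1-o(1)$.

Replacing a row of $X$ changes $K$ by rank at most two. By (4.2) and bounded differences, $m=\mathbb Em+o(1)$ w.o.p. With Step 1, this gives $m\sim1$ w.o.p.

*Step 3: the remaining claims.* The function $s\mapsto\frac1n\operatorname{tr}(K+sI)^{-1}$ is convex. By Steps 1 and 2 at $\kappa=1\pm\xi$, its values at $\tau(1\pm\xi)$ are $1/(1\pm\xi)+o(1)$ w.o.p. By (4.3), $\tau(1\pm\xi)-\tau=\pm\xi(1-\gamma+O(\xi))$. The derivative at $\tau$ lies between the two difference quotients, so $\frac1n\operatorname{tr}R_\emptyset^2\sim1/(1-\gamma)$ w.o.p.

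Inequality (4.2) extends both trace estimates to $R_S$. Hanson–Wright gives the quadratic forms. ∎

Let $R$ be $(K+\tau I)^{-1}$, or $0$ when the safeguard is triggered. Put $H=\Sigma Z^TR/n$ and $M=HZ$, so that $\Sigma^{1/2}\theta_\tau=Mb+H\varepsilon$. Changing the sign of a column of $Z$ does not change $R$. Hence $\mathbb EM$ and $\mathbb EM^TM$ are diagonal. For every penalty, regular or not, it follows that

$$G(c\,\theta_\tau)=\sum_ib_i^2(1-c\bar p_i)^2+c^2V,\tag{4.4}$$

where

$$\bar p_i=\mathbb EM_{ii},\qquad V=\sum_ib_i^2\Big(\operatorname{Var}M_{ii}+\sum_{j\ne i}\mathbb EM_{ji}^2\Big)+\sigma^2\,\mathbb E\|H\|_F^2 .$$

**Proposition 4.2.** Let $\kappa$ be regular and $D=\sigma^2+\sum_ib_i^2u_i^2$. Uniformly in $i$,

$$\bar p_i\sim p_i,\qquad1-\bar p_i\sim u_i,\qquad V=(1+o(1))\frac{\gamma D}{1-\gamma}+\Delta,\tag{4.5}$$

where $0\le\Delta=O\big(\frac1n\sum_ib_i^2p_i^2u_i^2\big)$. In particular,

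$$G(\theta_{\tau(\kappa)})\sim\frac{\sum_ib_i^2u_i^2+\sigma^2\gamma}{1-\gamma}=\frac D{1-\gamma}-\sigma^2.\tag{4.6}$$

Moreover, $\|H\|_F^2\sim\gamma/(1-\gamma)$ w.o.p.

*Proof.* Since $d>n$, we have $p_d^2\le\gamma$ and therefore $\lambda_d=O(1)$. So the safeguard is w.o.p. not triggered, and $1/u_i=1+\lambda_i=e^{o(n)}$.

We claim that each fixed moment of $\|R\|$ is at most $e^{o(n)}$. This is clear if $\tau\ge\delta^2/2$. Otherwise $\operatorname{tr}\Sigma\ge\sum p_i\ge n/2$, so $1/\lambda_d\le e^{o(n)}$, and there are two cases.

- If $\tau<0$, the safeguard gives $\|R\|\le n/\lambda_d$.
- If $0\le\tau<\delta^2/2$, Cauchy–Schwarz gives $(1-\tau)^2\le\gamma d/n$, so $d\ge(1+\delta)n$. Now $\|R\|\le n\operatorname{tr}(ZZ^T)^{-1}/\lambda_d$, and each diagonal entry of $(ZZ^T)^{-1}$ is an inverse $\chi^2_{d-n+1}$ variable.

This proves the claim. By (4.1) and Lemma 4.1, w.o.p. and uniformly in $i\ne j$,

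$$M_{ii}=\frac{\lambda_iQ_i}{1+\lambda_iQ_i}\sim p_i,\qquad 1-M_{ii}\sim u_i,$$

$$M_{ji}=(1+o(1))\,p_ju_i\frac{z_j^TR_{ij}z_i}n,\qquad \frac{\lambda_j^2\|Rz_j\|^2}n\sim\frac{p_j^2}{1-\gamma}.$$

Divide these four quantities by $p_i$, $u_i$, $p_ju_i$ and $p_j^2$ respectively. By the claim, the quotients have moments at most $e^{o(n)}$. So the exceptional events contribute exponentially little to their first two moments. This proves the statements about $\bar p_i$ and $H$, and gives

$$\mathbb E\|H\|_F^2\sim\frac\gamma{1-\gamma},\qquad\mathbb EM_{ji}^2\sim\frac{p_j^2u_i^2}{n(1-\gamma)}.$$

For an independent copy of $Z$, we have $M_{ii}-M_{ii}'=(1+o(1))p_iu_i(Q_i-Q_i')$ w.o.p. Also

$$\operatorname{Var}Q_i=\tfrac2{n^2}\mathbb E\operatorname{tr}R_i^2+\operatorname{Var}m_i,$$

which is at least $(2-o(1))/(n(1-\gamma))$ and at most $O(1/n)$. Hence $\operatorname{Var}M_{ii}\sim p_i^2u_i^2\operatorname{Var}Q_i$. This exceeds the missing term $j=i$ of the sum $\sum_jp_j^2u_i^2/(n(1-\gamma))$, and the excess accounts for $\Delta$. Taking $c=1$ in (4.4) gives (4.6). ∎

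Since the regular sequence was arbitrary, (4.6) is uniform over $\{\kappa:\gamma(\kappa)\le1-\delta\}$. We write this set as $[\kappa_\delta,\infty)$. By (4.3), it corresponds to the penalties $[\tau(\kappa_\delta),\infty)$.

The next lemma handles interpolators that are not regular.

**Lemma 4.3.** If $\gamma(\kappa_0)\to1$, then $G_{\rm infl}\ge(1-o(1))\,c_{opt}^2\,G(\theta_{MN})$.

*Proof.* Take $\tau=0$ and put $W_i=\sum_{j\ne i}(\lambda_jz_j^TK_i^{-1}z_i/n)^2$. By (4.1),

$$\|(M-I)e_i\|^2=(1-M_{ii})^2(1+W_i).$$

Given the other columns, $W_i$ is a nonnegative quadratic form in $z_i$ with trace $T_i=\sum_{j\ne i}\lambda_j^2\|K_i^{-1}z_j\|^2/n^2$.

For fixed $\delta$, eventually $\tau(\kappa_\delta)>0$. Adding this penalty to $K_i$ can only decrease $T_i$. So (4.1) and Lemma 4.1 give $T_i\ge(1-\delta)/\delta-o(1)$ w.o.p. Thus $T_i\to\infty$ in probability, uniformly in $i$, and

$$\mathbb E\frac1{1+W_i}=\int_0^\infty e^{-s}\,\mathbb Ee^{-sW_i}\,ds\le\int_0^\infty e^{-s}\,\mathbb E(1+2sT_i)^{-1/2}ds\to0 .$$

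Cauchy–Schwarz now gives $(1-\bar p_i)^2\le o(1)\,\mathbb E\|(M-I)e_i\|^2$. So the squared bias of $\theta_{MN}$ is $o(G(\theta_{MN}))$, and $V\sim G(\theta_{MN})$. Finally, $G_{\rm infl}\ge c_{opt}^2V$ by (4.4). ∎

The core of the comparison is deterministic.

**Lemma 4.4 (Reduction to One Spike).** Let $\nu$ be a probability measure on $(0,1)$, let $\gamma\in(0,1)$, and define $D_t$ by (3.1). For $0<t<\gamma^{-1/2}$, put $E_t=D_t/(1-t^2\gamma)$, and let $E_*=\inf_{t\ge1}E_t$. Suppose that $V\ge\gamma E_1$ and that

$$f(c)=\int(1-cp)^2d\nu+c^2V$$

attains its minimum value $g$ at $c_*$. Then:

1. $E_*$ is attained at a point with $t=1$ or $t^2\gamma\le1/2$.
2. If $c_*\ge1$, then $E_*-\sigma^2\le\Psi_\sigma(g)$.
3. If $c_*\ge4/3$, then $E_t\ge E_1$ for all $t\le1$, and $E_*\le E_1-\frac13\big(\frac34-\frac1{c_*}\big)^2(1-g)$.

*Proof.* (1) Write $E_t=t^2D_t/[t^2(1-t^2\gamma)]$. The numerator is nondecreasing, and the denominator decreases once $t^2\gamma\ge1/2$.

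(2) Let $A=\int p\,d\nu$ and $B=\int p^2d\nu$. Put $q=B/A\in(0,1)$ and $a=A^2/B\le1$. Then $(1-a)\delta_0+a\delta_q$ has the same first two moments as $\nu$.

Fix $t\ge1$ and let $\phi(p)=(1-p)/(1-p+tp)$. On $[0,1]$ we have $\phi,\phi''\ge0$ and $\phi',\phi'''\le0$. Hence

$$(\phi^2)'''=2\phi\phi'''+6\phi'\phi''\le0.$$

Let $L$ be the quadratic that agrees with $\phi^2$ at $0$, and to first order at $q$. The Hermite remainder $\phi^2-L$ at $p$ is $p(p-q)^2/6$ times a value of $(\phi^2)'''$. So $\phi^2\le L$ on $[0,1]$.

Set $\ell=q/(1-q)$ and $U(w)=v-a+a(1+w)^{-2}$. Integrating $L$ against the two measures gives

$$D_t\le U(t\ell)\quad(t\ge1),\qquad D_1=U(\ell).$$

Since $v\ge a$, we also have $U(w)\ge v(1+w)^{-2}$.

Now let $\eta=V/(vq^2)$. Then

$$f(c)=1-a+a(1-cq)^2+v\eta\,(cq)^2,$$

so $g=1-a^2/(a+v\eta)$. Moreover,

$$\eta\ell^2=\frac V{v(1+\ell)^{-2}}\ge\frac V{D_1}\ge\gamma.$$

It remains to show that $E_*\le U(w)/(1-\eta w^2)$ for every $w\ge0$ with $\eta w^2<1$.

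If $w\ge\ell$, take $t=w/\ell$. Then $D_t\le U(w)$ and $t^2\gamma\le\eta w^2$, as required.

If $w<\ell$, put $c=w/((1+w)q)$, which is less than one. Since $f$ decreases on $[0,c_*]$,

$$\frac{U(w)}{1-\eta w^2}\ge U(w)+\frac{v\eta w^2}{(1+w)^2}=\sigma^2+f(c)\ge\sigma^2+f(1)=D_1+V\ge E_1 .$$

Therefore $E_*-\sigma^2\le\psi(a,\eta)\le\Psi_\sigma(g)$.

(3) We have $B+V=A/c_*$ and $1-g=c_*A$. The identity at the end of Section 3 gives

$$\int p(1-p)^2d\nu\ge\tfrac34A-B.$$

For any $t>0$, let

$$J_t=(1-t^2\gamma)E_1-D_t=D_1-D_t-(t^2-1)\gamma E_1.$$

For $t=1-s\le1$, the inequality $(1-x)^{-2}\ge1+2x$ gives

$$D_t-D_1\ge2s\big(\tfrac34A-B\big)\ge2sV\ge(1-t^2)\gamma E_1.$$

So $J_t\le0$, which means $E_t\ge E_1$.

For $t=1+s\ge1$, the inequality $1-(1+x)^{-2}\ge2x-3x^2$ gives

$$J_t\ge2s\big(\tfrac34A-B\big)-3s^2B-(2s+s^2)V\ge A\Big[2s\Big(\frac34-\frac1{c_*}\Big)-\frac{3s^2}{c_*}\Big].$$

At $s=\frac{c_*}3\big(\frac34-\frac1{c_*}\big)$, the right side equals $\frac13\big(\frac34-\frac1{c_*}\big)^2(1-g)$. Since $J_t\ge0$ and $D_t>0$, we have $t^2\gamma<1$. Finally, $E_1-E_t=J_t/(1-t^2\gamma)\ge J_t$. ∎

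Lower bounds on $G_{\rm ridge}$ must also cover the penalties that (4.6) omits.

**Lemma 4.5.** Suppose that $\liminf\sigma>0$, or else that $\lambda_3=\dots=\lambda_d$, $d/n\to\infty$ and $\liminf b_3^2>0$. For all small enough fixed $\delta$,

$$\inf_{\tau<\tau(\kappa_\delta)}G(\theta_\tau)\ge1-o(1).$$

*Proof.* If the safeguard is triggered, the error is $1$. Otherwise, $\|H\|_F^2=\operatorname{tr}(Z\Sigma^2Z^TR^2)/n^2$ is at least its value at $\tau(\kappa_\delta)$. That value exceeds $1/(2\delta)$ w.o.p. In the first case, the noise term $\sigma^2\|H\|_F^2$ is then at least $1$ for small $\delta$.

In the second case, use $G(\theta_\tau)\ge\sum_ib_i^2\,\mathbb E\|Hz_i-e_i\|^2$. By exchangeability, the term $\|Hz_3-e_3\|^2$ may be replaced by its average over $i\ge3$. W.o.p. $\sum_{i\ge3}z_iz_i^T\succeq\frac{d-2}2I$, and then this average is at least $\frac14\|H\|_F^2-1$. The conclusion follows as before. ∎

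### 4.4 Main Results

**Proof of Theorem 2.6(1) and Theorem 2.10(1).** By passing to subsequences, we may assume that $\gamma(\kappa_0)$ converges.

Suppose first that the limit is one. By Lemma 4.3, the Inflation Property gives $G(\theta_0)\le(1+o(1))G_{\rm infl}$. This suffices for Theorem 2.6(1), because $\Psi_\sigma(g)\ge g$. The same lemma and $G_{\rm infl}\le G(\theta_{MN})$ give $c_{opt}\le1+o(1)$, so this case does not arise in Theorem 2.10(1).

Now suppose that $\kappa_0$ is regular. Put $\nu=\sum_ib_i^2\delta_{\bar p_i}$. By (4.5), there is $\bar\gamma\sim\gamma(\kappa_0)$ with $V\ge\bar\gamma D_1/(1-\bar\gamma)$. Apply Lemma 4.4 with $\bar\gamma$. By (4.4), $f(c)=G(c\,\theta_{MN})$ exactly.

Equations (4.3), (4.5) and (4.6) give

$$G(\theta_{\tau(\kappa_0/t)})\le(1+o(1))(E_t-\sigma^2)$$

when $t=1$, or when $t\ge1$ and $t^2\bar\gamma\le1/2$. In both cases $\kappa_0/t$ is regular and the penalty is nonpositive. By Lemma 4.4(1),

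$$\inf_{\tau\le0}G(\theta_\tau)\le(1+o(1))(E_*-\sigma^2).\tag{4.7}$$

Lemma 4.4(2) now proves Theorem 2.6(1).

For $t\le1$, the same equations give $G(\theta_{\tau(\kappa_0/t)})\ge(1-o(1))(E_t-\sigma^2)$ uniformly. These $t$ cover all nonnegative penalties. Also $E_1-\sigma^2\sim G(\theta_{MN})\le1$. So Theorem 2.10(1) follows from Lemma 4.4(3) and (4.7). ∎

**Proof of Theorem 2.6(2).** As in Lemma 4.4(1), the infimum defining $\psi$ may be restricted to $\eta w^2\le1/2$. So $\psi$ is continuous for $\eta>0$. It is also continuous at $\eta=0$, as one sees from $\psi\ge1-a$ and the choice $w=\eta^{-1/4}$. By compactness, $\Psi_\sigma$ is continuous on $(0,1)$. Necessity now follows from part 1.

For sufficiency, fix $\eta>0$, $\lambda\in(0,1]$, $a>0$ and $a'\ge0$ with $a+a'<1$. Take

$$d=n^3,\qquad\Sigma=\operatorname{diag}\Big(1,\ \lambda,\ \frac{\sqrt\eta}nI_{d-2}\Big),\qquad(b_1^2,b_2^2,b_3^2)=(a,\,a',\,1-a-a').$$

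Here $\kappa_0\sim n\sqrt\eta$ and $\kappa_0^2\gamma(\kappa_0)\to\eta$. By (4.4) and (4.5), $c_{opt}\to\infty$ and

$$G_{\rm infl}\to1-\frac{(a+a'\lambda)^2}{a+a'\lambda^2+v\eta}.$$

Also $\gamma(1/w)\to\eta w^2$, uniformly for bounded $w$. So (4.6) and Lemma 4.5 give

$$G_{\rm ridge}\to\inf_{w\ge0,\ \eta w^2<1}\frac{v-a-a'+a(1+w)^{-2}+a'(1+\lambda w)^{-2}}{1-\eta w^2}-\sigma^2 .$$

For large $n$, these problems have the Inflation Property and satisfy $\lambda_1\le\operatorname{tr}(\Sigma)/(8n)$ and $d\lambda_1/\lambda_d\le n^5$. By a diagonal argument, the set of limit pairs attainable under these conditions is closed.

Take $a'=0$ and move $(a,\eta)$ along the curve $1-a^2/(a+v\eta)=g$, on which $1-g\le a\le1$. By continuity, this yields every $r\in[g,\Psi_\sigma(g)]$.

Next take $a=1-g$, $a'\in[0,g)$ and $\lambda=\eta^{1/4}$, and let $\eta\to0$. The first limit tends to $g$. The second is at least $g-a'$, and the choice $w=\eta^{-3/8}$ shows that it tends to $g-a'$. This yields every $r\in[0,g]$. ∎

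**Proof of Theorem 2.10(2) and (3).** For (2), fix $s\in(1/8,1/4)$ and take

$$d=\lceil n^{3/2}\rceil,\qquad\Sigma=\operatorname{diag}(1,n^{-1/2}I_{d-1}),\qquad b=e_1,\qquad\sigma^2=s\sqrt n .$$

Then $\kappa_0\to1$, and $\gamma(\kappa)\sim n^{-1/2}\kappa^{-2}$ for regular $\kappa$. By (4.5), $\bar p_1\to1/2$ and $V\to s$. So $c_{opt}\to2/(1+4s)$, which ranges over $(1,4/3)$.

By (4.6), the ridge error at a regular $\kappa=1/t$ is asymptotic to $[(1+t)^{-2}+st^2]/(1-\gamma)$, and $\gamma\to0$ for bounded $t$. The numerator is convex, with derivative $2s-\frac14>0$ at $t=1$. Hence some fixed $t<1$ improves on $\theta_{MN}$ by a constant, and no $t\ge1-o(1)$ improves on it by more than $o(1)$. Lemma 4.5 covers the remaining penalties.

For (3), take $d=n^6$, $\Sigma=\operatorname{diag}(n^2,1,n^{-3}I_{d-2})$, $b=e_2$ and $\sigma=1$. Then $\kappa_0\sim n^2$, $\bar p_2\sim n^{-2}$ and $\gamma(\kappa_0)\sim1/(4n)$. So $c_{opt}=O(1/n)$ and $G_{\rm infl}\to1$. At $\kappa=n^{-1/4}$, both $\gamma$ and $u_2$ tend to zero, and hence so does (4.6). ∎

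### 4.5 Miscellaneous

**Proof of Proposition 2.7.** Take $(a,\eta)$ on the curve defining $\Psi_\sigma(g)$. By continuity, we may assume $\eta>0$. Put $\mu=v\eta/a$, so that

$$g=1-a+\frac{a\mu}{1+\mu},\qquad1-g=\frac a{1+\mu}.$$

Let $x=\sqrt{g'}/(\sqrt{g'}+\sqrt{g'+\sigma^2})$. Since $\sigma^2g'\le1$, we have $vx\le1$. Choose $w^2=x/\eta$, which is at least $vx/\mu$. Then

$$a(1+w)^{-2}\le\frac{a\mu}{\mu+vx}\le\frac1{vx}\cdot\frac{a\mu}{1+\mu}.$$

Therefore

$$\psi(a,\eta)+\sigma^2\le\frac{\sigma^2+g'/x}{1-x}=\big(\sqrt{g'}+\sqrt{g'+\sigma^2}\big)^2,$$

which is the first bound.

For its sharpness, take $a=1$, so that $\eta\ge g'$. As $g\to0$ we have $\psi\to0$, so the minimizing $w$ tends to infinity and $(1+w)^{-2}\sim w^{-2}$. Thus

$$\psi(1,\eta)\ge(1-o(1))\min_{0<x<1}\frac{\eta/x+\sigma^2x}{1-x}=(1-o(1))\big(2\eta+2\sqrt{\eta(\eta+\sigma^2)}\big).$$

For the second bound, write

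$$1-\psi(a,\eta)=\sup_{w\ge0,\ \eta w^2<1}\frac{a\,[1-(1+w)^{-2}-\mu w^2]}{1-\eta w^2}.$$

Whenever the bracket is nonnegative, $\mu w^2<1$, so the denominator lies in $(1-a,1]$. This gives $1-\psi\ge\rho_*(1-g)$. Fixing $\mu$ and letting $a\to0$ proves sharpness. ∎

**Proof of Proposition 2.8.** Here $\kappa_0\sim\sqrt n$, $\bar p_1\sim n^{-1/2}$ and $V=O(n^{-2})$. So $c_{opt}\sim\sqrt n$ and $G_{\rm infl}\le V/\bar p_1^2=O(1/n)$.

For regular $\kappa$,

$$\gamma(\kappa)=\frac{1+o(1)}{n\kappa^2}+\frac1{n(1+\kappa)^2}.$$

The expression in (4.6) tends to zero only if $\kappa\to0$ and $\gamma\to0$. In that case it is asymptotic to $\kappa^2+\sigma^2/(n\kappa^2)$, whose minimum is $2\sigma/\sqrt n$. Lemma 4.5 covers the remaining penalties. ∎

**Proof of Proposition 2.9.** Let $\gamma_0=\gamma(\kappa_0)$, $\ell_i=\lambda_i/\kappa_0$ and $t=\kappa_0/\kappa^\circ\ge1$. By (4.3), $t^2\ge1/(2\gamma_0)$. Hence

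$$u_i(\kappa^\circ)^2=(1+t\ell_i)^{-2}\le\frac2{1+\ell_i^2/\gamma_0}.$$

On the other hand, for $p\in(0,1)$,

$$\min_c\big[(1-cp)^2+c^2\gamma_0(1-p)^2\big]=\Big(1+\frac{p^2}{\gamma_0(1-p)^2}\Big)^{-1}.$$

Apply this with $p=\bar p_i$ in (4.4) and (4.5). It gives $\sum_ib_i^2u_i(\kappa^\circ)^2\le(2+o(1))G_{\rm infl}$. Now use (4.6) with $\gamma=1/2$. ∎

**Proof of Proposition 2.11.** Apart from the sign of the penalty, the regular case of Theorem 2.6(1) used only three facts at some regular $\kappa$. These are the form (4.4), the estimates for $\bar p_i$, and the bound $V\ge(1-o(1))\gamma D/(1-\gamma)$. Proposition 4.2 provides all three in case 2.

In case 1, choose $\kappa$ with $\sum_ip_i=m$, and put $\gamma_m=\frac1m\sum_ip_i^2$. By (2.1), $\gamma_m\le1/2$, so Proposition 4.2 applies at sample size $m$. Averaging keeps the mean and divides the variance by $N$. Since $\gamma(\kappa)=m\gamma_m/n\le\gamma_m/N$,

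$$V\ge(1-o(1))\frac{\gamma_mD}{N(1-\gamma_m)}\ge(1-o(1))\frac{\gamma(\kappa)D}{1-\gamma(\kappa)}.$$

So the three facts hold here as well. ∎
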